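\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathbf W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}

\title{The Limits of Perturb-and-Project:\\
Computational Lower Bounds for Private Marginals}
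\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturb-and-project releases the $k$-way marginals of $m$ records over $n$ features in polynomial time with average squared error $\tilde O(mn^{k/4})$, while exponential time allows $O(m\sqrt n)$. We show, under standard average-case conjectures, that this gap is inherent for all private algorithms whose input is the exact table of marginals of a weighted dataset, whatever they compute from it and whatever they output. First, at $m=n^{3k/4}$ the exponent $k/4$ is optimal for every $k\ge3$. Second, the known bound for $t$-sparse datasets is optimal over a polynomially wide range of $m$; for $k=2$ this needs only the planted clique conjecture. Third, no polynomial number of records with exponent independent of $k$ suffices for polynomially small maximum error. The proofs construct valid tables that no efficient test can tell from tables containing a large amount of Gaussian noise.
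\end{abstract}

\section{Introduction}
Marginals are among the most commonly published statistics, and a basic test case for differential privacy (DP). If running time is ignored, they are well understood. For constant $k$, about $\sqrt n$ records are necessary and sufficient to release all $k$-way marginals over $n$ binary features \cite{HR10,BUV14}. Polynomial-time algorithms match the optimal error for $k=2$ \cite{DNT15}. Whether they can do so for $k\ge3$ is a long-standing question \cite{DNT15,Vad17,Nik23}.

The main efficient technique adds Gaussian noise to the table of marginals and projects onto a tractable convex set \cite{NTZ13,DNT15}. Cohen-Addad, d'Orsi, Epasto, Mirrokni and Zhong \cite{CDEMZ24} call it \emph{perturb-and-project}. Using sum-of-squares relaxations, they obtain squared error $\tilde O(mn^{k/4})$ per query on $m$ records, and a better bound for sparse records. They suggest that the remaining gap is connected to the conjectured hardness of problems on random tensors.

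Such a connection is natural for the projection step, because denoising a rank-one tensor is exactly tensor PCA. A private algorithm, however, is not obliged to start by adding noise. It receives the exact table and may decompose it, query it adaptively, or test the stability of a solution. It also has to be accurate only on valid tables, and a tensor PCA instance is not one.

\paragraph{Our contribution}
We prove the connection for all algorithms that take the table as input. Our main tool is a converse to perturb-and-project. If the extreme points of a sufficiently symmetric convex body are hard to detect in Gaussian noise, then on a suitable dilate of the body no efficient private algorithm beats the Gaussian mechanism. It follows that both bounds of \cite{CDEMZ24} for marginals are tight in the ranges given below. A second construction treats maximum error close to the trivial bound $m$.

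\section{Results}\label{sec:results}
\paragraph{The model}
A \emph{weighted dataset of size $m$} is a function $w:\{0,1\}^n\to\R_{\ge0}$ of total weight $m$. Two of them are \emph{adjacent} if $\norm{w-w'}_1\le2$. The \emph{table}
\[
T(w)=\sum_x w(x)\,x^{\otimes k}
\]
lists all marginals of order at most $k$. A \emph{table algorithm} receives $m$ and the exact tensor $T(w)$ and outputs an arbitrary tensor $\hat T$. Its \emph{average squared error} is $n^{-k}\,\E\norm{\hat T-T(w)}_2^2$.

The projection mechanisms of \cite{NTZ13,DNT15,Nik23,CDEMZ24} and private multiplicative weights \cite{HR10} are table algorithms, and their analyses apply to weighted datasets. In particular, the model contains the best known exponential-time algorithms.

Throughout, $k$, $\eps\ge0$ and $\delta<1$ are constants. \emph{Private} means $(\eps,\delta)$-DP, and \emph{efficient} allows any polynomial running time. Each theorem asserts that, for all large $n$, some weighted dataset forces the stated error. The three hardness conjectures are stated in Appendix~\ref{sec:background}.

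\paragraph{$k$-way marginals}
Our first result concerns general records.

\begin{theorem}[$k$-way marginals]\label{thm:dense}
Let $k\ge3$ and assume the tensor PCA conjecture. Let $\beta,\gamma>0$ and $m=\lfloor n^\beta\rfloor$. Every efficient private table algorithm has average squared error at least
\[
n^{-\gamma}\cdot\min\{m^{4/3},\,n^k\}.
\]
\end{theorem}

At $m=n^{3k/4}$ this equals $mn^{k/4-\gamma}$ and matches \cite{CDEMZ24}. For larger $m$ it matches the Gaussian mechanism. Exact projection has error $O(m\sqrt n)$ \cite{NTZ13}, so there is a polynomial information-computation gap whenever $3/2<\beta<k-1/2$. For example, $3$-way marginals with $m=n^{9/4}$ admit error $O(n^{11/4})$, but efficient table algorithms incur $n^{3-o(1)}$.

\paragraph{Sparse datasets}
A dataset is \emph{$t$-sparse} if it is supported on records with at most $t$ ones.

\begin{theorem}[Sparse datasets]\label{thm:sparse}
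Let $k\ge2$ and assume the planted clique conjecture for $k$-uniform hypergraphs. Let $\tau,\gamma>0$, $t=\lfloor n^\tau\rfloor$ and $m=\lfloor n^\beta\rfloor$, where $3k\tau/2<\beta\le k-k\tau/2$. Every efficient private table algorithm for $t$-sparse datasets has average squared error at least
\[
n^{-\gamma}\cdot m\,(t^{3/2}/n)^k .
\]
\end{theorem}

This matches the bound $\tilde O(m(t^{3/2}/n)^k)$ of \cite{CDEMZ24} throughout the range. Exact projection achieves $\tilde O(m\sqrt t\,(t/n)^k)$, so the price of efficiency is $t^{(k-1)/2}$. Unlike in the dense case, there is a gap already for $2$-way marginals.

\paragraph{Maximum error}
The results above concern high accuracy. For the largest error over all queries, hardness appears at almost constant relative accuracy.

\begin{theorem}[Maximum error]\label{thm:max}
Assume the noisy XOR conjecture. For every $\beta>0$ there is a $k$ such that, for $m=\lfloor n^\beta\rfloor$ and every $\gamma>0$, every efficient private table algorithm has
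\[
\big(\E\norm{\hat T-T(w)}_{\max}^2\big)^{1/2}\ \ge\ m\cdot n^{-\gamma}.
\]
\end{theorem}

In exponential time, multiplicative weights achieves $\tilde O(\sqrt m\,n^{1/4})$ for every $k$. In polynomial time, \cite{DNT15} achieves $\tilde O(\sqrt m\,n^{\lceil k/2\rceil/4})$. By Theorem~\ref{thm:max}, the exponent of $n$ in any such efficient guarantee must be unbounded in $k$. This holds even though the algorithm has ample time to list all queries.

\begin{remark}[Scope]
In the general framework of \cite{CDEMZ24}, the input is a point of a convex set and adjacency is Euclidean. There our lower bound (Theorem~\ref{thm:meta}) covers every efficient private algorithm. For marginals, we do not settle the case of algorithms that inspect individual records or that rely on the weights being integers. Some restriction is necessary for statements that allow constant $\delta$: publishing $\lfloor\delta m\rfloor$ sampled records is $(0,\delta)$-DP and has squared error $O(m/\delta)$. Whether access to records helps on all datasets when $\delta=o(1/m)$ is not resolved here.
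\end{remark}

\section{Related work}
\paragraph{Hardness of private release}
Traitor tracing gives hardness for queries that perform decryption \cite{DNRRV09,Ull13,KMUW18}. For marginals of constant order, Ullman and Vadhan \cite{UV11} prove hardness of producing synthetic data, which does not affect algorithms that output a table. Other gaps in private estimation come from the fact that privacy implies robustness \cite{GH22,CDMM26}. The fingerprinting bounds of \cite{BUV14} hold regardless of running time, so they cannot exceed $m\sqrt n$. Lemma~\ref{lem:error} is a computational version of the lower bounds for unbiased and data-independent noise in \cite{KRSU10,ENU20}.

\paragraph{Average-case complexity}
Lemma~\ref{lem:moments} adapts an idea of Nagda and Raghavendra \cite{NR25}, who build on Hirahara and Shimizu \cite{HS24}. They remove the low-degree part of a weak distinguisher and amplify the rest with a noise operator. Pairs of priors with matching moments are a standard tool in statistics, see e.g.\ \cite{WY16}. The conversion of bits to Gaussians is from \cite{MW15,BBH18}. Wein \cite{Wei23} proves low-degree hardness of overcomplete tensor decomposition. The encoding in Appendix~\ref{sec:max} is modeled on hypergraph product codes \cite{TZ14}, and the recursion there resembles the composition of synthesizers \cite{NR99}.

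\section*{Organization}
Section~\ref{sec:tech} outlines the arguments. Section~\ref{sec:meta} proves the general lower bound, and Section~\ref{sec:avg} derives Theorems~\ref{thm:dense} and~\ref{thm:sparse} from it. Theorem~\ref{thm:max} is proved in Appendix~\ref{sec:max}. Appendix~\ref{sec:background} contains the conjectures and standard facts.

\section*{Notation}
We write $\W$ for a standard Gaussian vector of the appropriate dimension, $\circ$ for the entrywise product, and TV for total variation distance. Summands in a random expression are independent unless stated otherwise. Implicit constants may depend on all parameters declared constant.

Efficient algorithms are randomized and may take polynomial advice. They read real numbers to polynomially many bits. All our inputs contain a Gaussian summand of at least inverse-polynomial variance, so we ignore rounding. Two random vectors are \emph{$\xi$-indistinguishable} if, for every efficient test, their acceptance probabilities differ by at most $\xi$ at all large sizes. A testing problem is \emph{hard} if no efficient test has both error probabilities tending to zero along an infinite sequence of sizes.

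\section{Techniques}\label{sec:tech}
\paragraph{Inputs that hide a record}
Normalize so that a record contributes a unit vector $v\in\R^N$. Suppose the input $A$ contained a summand $\sigma\W$ with $\sigma\gg1$. Then $A+v$ and $A$ would have nearly the same law, and the error of an algorithm on $A+v$ would be nearly independent of $v$. Such an error can conceal $v$ only if its squared norm is $\Omega(N)$. Valid tables cannot contain this much noise. For efficient algorithms, though, it is enough that they \emph{appear} to contain it.

\paragraph{Trading spikes for noise}
A natural candidate is a sum of many random rank-one tensors. But a degree-four statistic distinguishes it from a Gaussian tensor \cite{Wei23}. We therefore ask only that it look like a Gaussian \emph{plus an independent remainder}. We choose two distributions of weights with many equal moments. The first is nonnegative and usually zero, so it uses little total weight. The second is usually tiny with a random sign, so by the central limit theorem it produces Gaussian noise. We show that the two cannot be told apart, up to any desired polynomial accuracy, when a single spike is hard to detect against the background.

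\paragraph{Doubling}
This exchange needs background noise, but it returns twice as much. We start with an amount of true noise so small that it fits inside the set of valid tables, and double it $O(\log N)$ times. If spikes of strength $\lambda$ are hard to detect, the last round dominates the cost. It uses about $N/\lambda^2$ spikes of weight about $\lambda$, so $m\approx N/\lambda$. Tensor PCA has $N\approx n^k$ and $\lambda\approx n^{k/4}$, which gives $m\approx n^{3k/4}$.

\paragraph{Maximum error}
To make the apparent noise nearly as large as $m$, we place it on a sparse set of parities. All other parities must then vanish, or they would expose the construction. We arrange this by secret sharing. The surviving parities form a tensor power of a sparse linear code, and we apply the doubling argument to one tensor factor at a time.

\section{A converse to perturb-and-project}\label{sec:meta}
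In this section asymptotics are in $N$.

\begin{definition}[Homogeneous sets]
A set $\cV\subset\R^N$ of unit vectors is \emph{homogeneous} if
\begin{itemize}
\item it is an orbit of a finite group of orthogonal matrices whose uniform distribution is efficiently samplable, and
\item for uniform $v\in\cV$, we have $\Sigma:=\E\,vv^{\mathsf T}\succeq(\theta/N)\,\Id$ for a constant $\theta>0$.
\end{itemize}
We put $\cK=\conv(\cV\cup\{0\})$. The set $\cV$ is \emph{hard at strength $\lambda$} if testing $\W$ against $\W+\lambda v$ is hard. An algorithm $\cM$ is \emph{private on $m\cK$} if it satisfies the $(\eps,\delta)$-DP inequality for all pairs $A+v$, $A+v'$ with $A\in(m-1)\cK$ and $v,v'\in\cV$.
\end{definition}

\begin{theorem}[Converse to perturb-and-project]\label{thm:meta}
Let $\cV$ be homogeneous and hard at strength $\lambda\in[1,\sqrt N]$. Let $\gamma>0$ be constant and $m\ge N^{1+\gamma}/\lambda$. Every efficient algorithm $\cM$ that is private on $m\cK$ satisfies
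\[
\sup_{A\in m\cK}\E\norm{\cM(A)-A}_2^2=\Omega(N).
\]
\end{theorem}

The Gaussian mechanism has error $O(N)$ on all of $\R^N$. Since $\norm{v-v'}_2\le2$, the theorem applies in particular under Euclidean adjacency.

Call a random vector \emph{pseudo-smooth} if it is $o(1)$-indistinguishable from $\sigma\W+B$, for some $\sigma\to\infty$ and some random $B$ independent of $\W$.

\begin{lemma}[Pseudo-smooth inputs force error]\label{lem:error}
Let $\cV$ be homogeneous. If some pseudo-smooth vector $A$ lies in $(m-1)\cK$ with probability $1-o(1)$, then the conclusion of Theorem~\ref{thm:meta} holds.
\end{lemma}

\begin{proof}
We may clock $\cM$ so that it is efficient on all inputs. Let $e(y)=\cM(y)-y$, let $\mathcal E$ be the supremum in the theorem, and put $\zeta=16\mathcal E/(\theta N)$. Draw independent uniform $v,v'\in\cV$ and set $u=\Sigma^{-1}v/N$.

The quantity $v^{\mathsf T}\Sigma^{-1}v$ is constant on the orbit and has mean $N$. Hence $\iprod{u,v}=1$. For every fixed $z$,
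\[
\E\iprod{u,z}^2=z^{\mathsf T}\Sigma^{-1}z/N^2\le\norm z_2^2/(\theta N).
\]
The vectors $e(A)$, $e(A+v')$ and $v'$ are independent of $v$. By Markov's inequality, each of $|\iprod{u,e(A)}|$ and $|\iprod{u,e(A+v')}|$ is at least $1/4$ with probability at most $\zeta+o(1)$. Likewise $|\iprod{u,v'}|\ge1/4$ with probability $o(1)$.

A shift by a unit vector changes the law of $\sigma\W+B$ by $O(1/\sigma)$ in TV. Thus $(v,A+v)$ and $(v,A)$ are $o(1)$-indistinguishable. The test $|\iprod{u,e(y)}|\ge1/4$ is efficient given $(v,y)$, so
\[
\PP\big[\,|\iprod{u,e(A+v)}|\ge1/4\,\big]\le\zeta+o(1).
\]
Consider the set $\{y:\iprod{u,y-A}>1/2\}$. It contains $\cM(A+v)$ with probability at least $1-\zeta-o(1)$, and $\cM(A+v')$ with probability at most $\zeta+o(1)$. Applying privacy conditionally on $(A,v,v')$ gives
$1-\zeta\le e^\eps\zeta+\delta+o(1)$. Hence $\zeta\ge(1-\delta)/(1+e^\eps)-o(1)$.
\end{proof}

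\subsection{Constructing a pseudo-smooth input}
Hardness only excludes tests that are almost always correct. The next lemma upgrades it to any polynomial accuracy, provided enough moments agree.

\begin{lemma}[Matching moments]\label{lem:moments}
Let $\cV$ be homogeneous and hard at strength $\lambda$. For all constants $a,C>0$ there is a constant $D$ with the following property. If $r_0,r_1\in[-N^{-a},N^{-a}]$ are efficiently samplable and have the same first $D$ moments, then $\W+r_0\lambda v$ and $\W+r_1\lambda v$ are $N^{-C}$-indistinguishable.
\end{lemma}

\begin{proof}
Let $p=N^{-C}$ and choose $D$ with $2a(D+1)>9C$. Suppose an efficient test has advantage above $p$ for infinitely many $N$. Let $F(y)$ be its acceptance probability on input $y$. With the operators $U_\rho$ of Fact~\ref{fact:ou}, put
\[
h=\E\,U_{2r_0}F-\E\,U_{2r_1}F .
\]
Then $|h|\le1$. The Hermite components of $h$ of degree at most $D$ vanish, so
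\[
\E\,h(\W)^2\le4(2N^{-a})^{2D+2}=o(p^9).
\]
On the other hand, $\E\,U_{2r}F(\W+\lambda v/2)=\E\,F(\W+r\lambda v)$ for every fixed $r$. Hence $|\E\,h(\W+\lambda v/2)|>p$, and $|h(\W+\lambda v/2)|\ge p/2$ with probability at least $p/2$.

Define a test $g$ as follows. Apply a uniform group element to the input. Estimate $h$ at the resulting point to within $p/8$ by sampling, with failure probability $2^{-N}$. Accept if the estimate has absolute value at least $3p/8$. By Chebyshev's inequality, $g$ accepts $\W$ with probability at most $p^7$. By homogeneity, for \emph{every} $v\in\cV$ it accepts $\W+\lambda v/2$ with probability at least $p/3$.

Given $Y$, run $g$ on $\lceil p^{-6}\rceil$ inputs $Y/2+(\sqrt3/2)\W_i$ with fresh $\W_i$, and accept if any run accepts. If $Y=\W$, this accepts with probability $O(p)$.

Now let $Y=\W+\lambda v$, and let $G(z)$ be the probability that $g$ accepts $z+\lambda v/2$. Given $\W$ and $v$, the runs accept independently with probability $U_{1/2}G(\W)$. Put $q=p/6$. The set $\{G\ge q\}$ has Gaussian measure at least $q$. If $S=\{U_{1/2}G<q^5\}$ also had measure at least $q$, Fact~\ref{fact:ou} would give $\E[\mathbf 1_S\cdot U_{1/2}G]\ge q\cdot q^4$, contradicting the definition of $S$. So the final test accepts with probability at least $1-q-\exp(-q^5p^{-6})=1-o(1)$. This contradicts hardness.
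\end{proof}

\begin{lemma}[Doubling]\label{lem:double}
Let $\cV$ be homogeneous and hard at strength $\lambda\in[1,\sqrt N]$, and let $a>0$ be constant. There are efficiently samplable random vectors $P,Q$ such that
\begin{enumerate}
\item $P=\sum_iw_iv_i$ with $v_i\in\cV$, $w_i\ge0$ and $\E\sum_iw_i=O(N^{1+a}/\lambda)$;
\item $\W+P$ and $2\W+Q$ are $N^{-1}$-indistinguishable.
\end{enumerate}
\end{lemma}

\begin{proof}
For a constant $D$, put
\[
\eta=N^{-4},\qquad s=\lambda N^{-a}/D,\qquad J=2\big\lceil 3N/(\theta\eta^2s^2)\big\rceil .
\]
Let $C=2a+12$. Whatever the constant $D$ is, $J\le N^{C-2}$ for large $N$. Fix $D$ by applying Lemma~\ref{lem:moments} to $a$ and $C$.

\emph{The weights.} Let $L_0,\dots,L_D$ be the Lagrange basis for the nodes $0,\dots,D$, and let $c_j=(L_j(\eta)+L_j(-\eta))/2$. Then $c_0=1+O(\eta^2)$, and $c_j=O(\eta^2)$ for $j\ge1$. Every polynomial $f$ of degree at most $D$ satisfies $(f(\eta)+f(-\eta))/2=\sum_jc_jf(j)$. Split $c_j=c_j^+-c_j^-$ into positive and negative parts, and let $Z=\sum_jc_j^+=1+\sum_jc_j^-$. Writing $[x]$ for the point mass at $x$, the distributions
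\[
\nu_0=\frac1Z\Big(\frac{[\eta]+[-\eta]}2+\sum_jc_j^-[j]\Big),
\qquad
\nu_1=\frac1Z\sum_jc_j^+[j]
\]
have the same first $D$ moments.

For $\iota\in\{0,1\}$ let $P_\iota=s\sum_{i\le J}z_iv_i$, with independent $z_i\sim\nu_\iota$ and uniform $v_i\in\cV$. Take $P=P_1$. Its weights are nonnegative, and their expected sum is $O(Js\eta^2)=O(N^{1+a}/\lambda)$. Since $|sz_i|\le\lambda N^{-a}$, we may exchange the terms one at a time using Lemma~\ref{lem:moments}. The test samples the other terms itself. Therefore $\W+P_1$ and $\W+P_0$ are $N^{-2}$-indistinguishable.

\emph{The Gaussian part.} Under $\nu_0$, a weight is $\pm\eta$ with probability $1-O(\eta^2)$. By Markov's inequality, at least $J/2$ of the weights are of this kind, except with probability $O(\eta^2)$. The first $J/2$ such terms are independent copies of $\pm\eta sv$, and are independent of the remaining terms.

Replace these $J/2$ terms, one at a time, by $\mathcal N(0,\eta^2s^2\Sigma)$. The first two moments agree and $\operatorname{Tr}\Sigma=1$. By Fact~\ref{fact:smooth}, the law of $\W+P_0$ changes by $O(J\eta^3s^3)=O(N^{-2})$ in TV. The new terms add up to a Gaussian with covariance $\Gamma=(J/2)\eta^2s^2\Sigma\succeq3\,\Id$. Let $Q$ be the sum of the remaining terms and an independent $\mathcal N(0,\Gamma-3\,\Id)$.
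\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
First, $\cK$ contains the ball of radius $\theta/(2N)$ around $c=\frac12\E v$. Indeed, for $\norm y_2\le\theta/(2N)$,
\[
c+y=\E\big[\big(\tfrac12+\iprod{\Sigma^{-1}y,v}\big)\,v\big],
\]
and the coefficient of $v$ lies in $[0,1]$.

Let $\sigma_i=2^iN^{-2}$, and let $L=O(\log N)$ be the first index with $\sigma_L\ge N^{\gamma/3}$. Take independent copies $P^{(i)},Q^{(i)}$ of the vectors in Lemma~\ref{lem:double}, with $a=\gamma/3$. Put
\[
A=c+\sigma_0\W+\sum_{i<L}\sigma_iP^{(i)} .
\]
With probability $1-o(1)$ we have $c+\sigma_0\W\in\cK$. The expected total weight in the sum is $O(N^{1+2\gamma/3}/\lambda)=o(m)$. So $A\in(m-1)\cK$ with probability $1-o(1)$.

For $i=0,\dots,L-1$ in turn, replace $\sigma_i(\W+P^{(i)})$ by $\sigma_{i+1}\W+\sigma_iQ^{(i)}$. This shows that $A$ is $(L/N)$-indistinguishable from $\sigma_L\W+c+\sum_{i<L}\sigma_iQ^{(i)}$. Thus $A$ is pseudo-smooth, and Lemma~\ref{lem:error} applies.
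\end{proof}

\section{Average error of $k$-way marginals}\label{sec:avg}
In both proofs we may assume that $\gamma$ is small.

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $r=\min\{\lfloor n/2\rfloor,\lfloor m^{4/(3k)}n^{-\gamma/(2k)}\rfloor\}=n^{\Omega(1)}$. Index the coordinates of $\R^N$ by the sets $S\subseteq[r]$ with $1\le|S|\le k$, so that $N=\Theta(r^k)$. Let
\[
\cV=\Big\{N^{-1/2}\big(\textstyle\prod_{i\in S}x_i\big)_S\ :\ x\in\{\pm1\}^r\Big\}.
\]
This is an orbit of a group of diagonal sign matrices, and $\Sigma=\Id/N$.

\emph{Hardness.} We claim that $\cV$ is hard at strength $\lambda=r^{k/4-\gamma/8}$. Take a tensor PCA instance on $r+k-1$ variables. For each $S$, read the entry indexed by the elements of $S$ followed by $r+1,\dots,r+k-|S|$. Under the null this gives $\W$. For a suitable signal strength $\Theta(\lambda)$, the planted case gives $\W+\lambda v$, up to an unknown sign for each value of $|S|<k$. A test with vanishing errors can be run on all $2^{k-1}$ sign patterns, which proves the claim. Moreover $m\lambda\ge r^{k+\gamma/4}\ge N^{1+\Omega(1)}$, so Theorem~\ref{thm:meta} applies.

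\emph{From tables to $m\cK$.} Encode $x$ by the record that repeats each bit $\mathbf 1[x_i=-1]$ exactly $\lfloor n/(2r)\rfloor$ times and has all other features equal to $1$. Since $\E v=0$, every $A\in m\cK$ comes from a weighted dataset of size exactly $m$. Its table is an explicit affine function of $A$. The points $A+v$ and $A+v'$, for $A\in(m-1)\cK$, come from adjacent datasets.

Suppose a table algorithm has average squared error at most $\alpha$ on every dataset. Let $R\subseteq[r]$ have size $j\in[k]$. The marginal $\prod_{i\in R}\mathbf 1[x_i=-1]$ occupies $\Omega(n^k/r^j)$ entries of the table, and these sets of entries are disjoint for distinct $R$. Averaging over them estimates the marginals of order $j$ with total expected squared error $O(r^j\alpha)$. Now
\[
\prod_{i\in S}x_i=\sum_{R\subseteq S}(-2)^{|R|}\prod_{i\in R}\mathbf 1[x_i=-1],
\]
and each $R$ of size $j$ lies in $O(r^{k-j})$ sets $S$. We obtain an efficient algorithm, private on $m\cK$, with error $O(r^k\alpha/N)=O(\alpha)$. By Theorem~\ref{thm:meta}, $\alpha=\Omega(r^k)$, which implies the stated bound.
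\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $\varrho=(\beta+k\tau/2-\gamma/2)/k$ and $r=\lfloor n^\varrho\rfloor$. The hypotheses give $2\tau<\varrho<1$. Let $N=\binom rk$, and let $\cV$ consist of the vectors
\[
\tbinom tk^{-1/2}\big(\mathbf 1[S\subseteq X]\big)_{|S|=k},
\qquad X\subseteq[r],\ |X|=t .
\]
They form an orbit of the symmetric group. By Fact~\ref{fact:incl} and the identity $\binom rt\binom tk=N\binom{r-k}{t-k}$, the least eigenvalue of $\Sigma$ is
\[
\frac1N\binom{r-2k}{t-k}\Big/\binom{r-k}{t-k}=\frac{1-o(1)}N .
\]
So $\cV$ is homogeneous. Apply Fact~\ref{fact:bits}(i) to each edge indicator of a planted clique instance. Since $t\le r^{1/2-\Omega(1)}$, this shows that $\cV$ is hard at strength $\lambda=\binom tk^{1/2}/\log r$. Also $m\lambda=\tilde\Omega(n^{\beta+k\tau/2})\ge N^{1+\Omega(1)}$.

Each $A\in m\cK$ comes from a weighted dataset supported on the $t$-subsets of $[r]$ and the empty record. In such a dataset, the marginal of a nonempty set $R$ is the sum of the marginals of its supersets of size $k$, divided by $\binom{t-|R|}{k-|R|}$. Hence the whole table is a linear function of $A$. An algorithm with average squared error $\alpha$ therefore yields a private estimate of $A$ with error at most $\alpha n^k/\binom tk$. Theorem~\ref{thm:meta} gives
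\[
\alpha=\Omega\big(t^kr^k/n^k\big)=\Omega\big(n^{-\gamma/2}\,m\,(t^{3/2}/n)^k\big).\qedhere
\]
\end{proof}

\appendix
\section{Maximum error and tensor codes}\label{sec:max}
Fix the constants
\[
d=\lfloor4\beta\rfloor+2,\qquad \ell=2d+1,\qquad k=d\,\ell^{d-1}.
\]
Until the final proof, asymptotics are in a parameter $b$.

Draw $2b^d$ independent uniform $\ell$-subsets of $[b]$. We call them edges and view them as vectors in $\F_2^b$. If $j$ edges have a sum of weight less than $\ell$, they cover at most $(j\ell+\ell-1)/2$ vertices. For $j\le k$, the expected number of such $j$-tuples is therefore
\[
O\big(b^{jd-(j\ell-\ell+1)/2}\big)=O(b^{d-j/2})=o(b^d).
\]
Delete one edge from each such tuple. Since deleting edges preserves pseudorandomness, Conjecture~\ref{conj:xor} yields a set $E$ of $b^d$ edges, with incidence matrix $H\in\F_2^{E\times[b]}$, such that:
\begin{itemize}
\item[(H1)] every nonempty set of at most $k$ edges has a sum of weight at least $\ell$;
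\item[(H2)] for uniform $s\in\F_2^b$, the string $Hs$, with each bit flipped independently with probability $1/4$, is $b^{-\omega(1)}$-indistinguishable from uniform.
\end{itemize}
For $j\ge0$ define
\[
\cC_j=\big\{(-1)^{H^{\otimes j}s}:s\in(\F_2^b)^{\otimes j}\big\}\subseteq\{\pm1\}^{E^j},
\qquad \cK_j=\conv\cC_j .
\]
The rows of $H^{\otimes j}$ are distinct and nonzero. So a uniform $\chi\in\cC_j$ has mean zero and identity covariance. The formula $y=\E[(1+\iprod{y,\chi})\chi]$ then shows that $\cK_j$ contains the unit $\ell_1$ ball.

\subsection{Tables that reveal only a codeword}
For a distribution over binary records, the \emph{parity} on a set $S$ of features is $\E(-1)^{\sum_{i\in S}x_i}$.

\begin{lemma}\label{lem:encode}
On $d\,b^{2d-1}$ features there are distinct $k$-sets $S_f$, $f\in E^d$, with the following property. For every $\chi\in\cC_d$ there is a distribution over records whose parity on $S_f$ is $\chi_f$ for all $f$, and whose parity on every other nonempty set of size at most $k$ is zero.
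\end{lemma}

\begin{proof}
Let $H_j$ apply $H$ in mode $j$ and the identity in the other modes. Write $\chi=(-1)^{H^{\otimes d}s}$. Choose uniform $s_1,\dots,s_d$ subject to $\sum_js_j=s$, and take the record
\[
(H_1s_1,\dots,H_ds_d).
\]
It has $d\,|E|\,b^{d-1}$ bits. A set of features is a tuple $(a_1,\dots,a_d)$ of binary tensors, and the sum of its bits is $\sum_j\iprod{H_j^{\mathsf T}a_j,s_j}$. This sum is uniform unless all the tensors $H_j^{\mathsf T}a_j$ equal a common $M$. In that case it equals $\iprod{M,s}$.

Suppose the latter holds for a nonempty set of size at most $k$. Let $I_j$ be the set of edges that occur in the support of $a_j$, and let $X_j\subseteq\F_2^b$ be their span. By (H1), $I_j$ is a basis of $X_j$, and every nonzero vector in $X_j$ has weight at least $\ell$. Some $a_j$ is nonzero, so $M\ne0$, and hence every $I_j$ is nonempty.

For each $j$, the mode-$j$ fibers of $M$ lie in $X_j$. Thus $M\in X_1\otimes\dots\otimes X_d$. Expanding $M$ in the basis $I_j$ shows that the slice of $a_j$ at each $e\in I_j$ is a nonzero element of $\bigotimes_{i\ne j}X_i$. Minimum distance is multiplicative under tensor products, so this slice has weight at least $\ell^{d-1}$. It follows that
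\[
d\,\ell^{d-1}=k\ge\ell^{d-1}\sum_j|I_j| .
\]
So each $I_j$ is a single edge $e_j$, and $M=e_1\otimes\dots\otimes e_d$. Conversely, each $f=(e_1,\dots,e_d)$ arises from exactly one such set $S_f$. It has size $k$ and parity $\chi_f$.
\end{proof}

\subsection{Pseudorandom points in the convex hull}
We first extract a Gaussian summand from a sum of random signs.

\begin{lemma}\label{lem:signs}
For every constant $D$ there is $\kappa_0>0$ with the following property. Let $X=\sum_ix_iu_i$ with independent uniform signs $u_i$, where $\sum_ix_i^2=1$ and $\max_i|x_i|\le\kappa_0$. Then there is a random variable $Y$ with $|Y|=O(1)$, efficiently samplable given $x$, such that $X$ and $\mathcal N(0,\frac12)+Y$ have the same first $D$ moments.
\end{lemma}

\begin{proof}
Take the $D+1$ nodes of Gaussian quadrature for $\mathcal N(0,\frac12)$. Consider the linear map from weights of $Y$ on these nodes to the moments $0,\dots,D$ of $\mathcal N(0,\frac12)+Y$. It is a Vandermonde matrix followed by a unitriangular one, so it is invertible. It sends the quadrature weights, which are positive, to the moments of $\mathcal N(0,1)$. The moments of $X$ converge uniformly to these as $\kappa_0\to0$. Their preimage is therefore positive when $\kappa_0$ is small.
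\end{proof}

\begin{lemma}\label{lem:induct}
For all constants $j\ge0$, $a\in(0,1]$ and $C>0$, there are efficiently samplable random vectors $p\in\cK_j$ and $q\in[-1,1]^{E^j}$ such that
\begin{enumerate}
\item $p$ and $q$ are $b^{-C}$-indistinguishable;
\item the law of $q$ is invariant under sign changes of the coordinates;
\item $q$ is within $b^{-C}$ in TV of $\sigma\W+B$, where $\sigma\ge b^{-a}$ and $B$ is independent of $\W$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$ we have $\cK_0=[-1,1]$. Take $p=q=b^{-a}\W$, replaced by $0$ when it falls outside this interval.

To pass from $j$ to $j+1$, apply the hypothesis with $a'=a/(20\ell)$ and $C'=C+3$. Put $\kappa=b^{-2\ell a'}=b^{-a/10}$.

\emph{Products.} From independent copies $p_1,\dots,p_b$, define
\[
y(f,e)=\prod_{i\in e}p_i(f)\qquad(f\in E^j,\ e\in E).
\]
If the $p_i$ lie in $\cC_j$, then $y\in\cC_{j+1}$. Since $y$ is affine in each $p_i$, we always have $y\in\cK_{j+1}$.

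With $q_i$ in place of $p_i$, the same product is $\mu\circ\chi$, where $\mu$ holds the magnitudes and $\chi$ the signs. By property~2, $\chi$ is independent of $\mu$, and its rows $\chi(f,\cdot)$ are independent copies of $(-1)^{Hs}$. By property~3, each coordinate of $q_i$ has magnitude at least $b^{-2a'}$ with probability $1-o(1)$. So each coordinate of $\mu$ lies in $[0,1]$ and is at least $\kappa$ with probability at least $1/2$.

\emph{Doubling with uniform signs.} Let
\[
g=\lceil\kappa^{-3}\rceil,\qquad R=g\,\lceil24\kappa^{-3}\rceil,\qquad
\tilde P=\kappa^2\sum_{r\le R}\mu_r\circ u_r ,
\]
where the $\mu_r$ are independent copies of $\mu$ and the $u_r$ are uniform sign vectors. We claim that, for some efficiently samplable $Q$,
\begin{equation}\label{eq:double}
\mathrm{TV}(\W+\tilde P,\ 2\W+Q)\le b^{-C-1}.
\end{equation}
Split the terms into groups of $g$ and condition on all the $\mu_r$. The coordinates are then independent. For a given coordinate and group, let $V$ be the sum of the $\mu_r^2$. Except with probability $b^{-\omega(1)}$, all of these sums satisfy $1/(4\kappa)\le V\le g$.

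The group contributes $\kappa^2\sqrt V\,X$, with $X$ as in Lemma~\ref{lem:signs} and $\max_i|x_i|\le2\sqrt\kappa\to0$. Replace $X$ by $\mathcal N(0,\frac12)+Y$. Since $\kappa^2\sqrt V=O(\sqrt\kappa)$, Fact~\ref{fact:smooth} bounds the cost in TV by $O(\kappa^{(D+1)/2})$. For a large constant $D$, the cost summed over all coordinates and groups is $o(b^{-C-1})$. Each group now supplies Gaussian variance $\kappa^4V/2\ge\kappa^3/8$, so each coordinate gains variance at least $3$. Absorbing the excess variance and the $Y$ terms into $Q$ proves \eqref{eq:double}.

\emph{The construction.} Let $P=\kappa^2\sum_{r\le R}y_r$, with independent copies $y_r$ of $y$. Let $\sigma_i=2^i/(b|E|^{j+1})$, and let $L=O(\log b)$ be the first index with $\sigma_L\ge\kappa^5$. The new vectors are
\[
p'=\sigma_0\W+\sum_{i<L}\sigma_iP^{(i)},
\qquad
q'=\sigma_0\W+\sum_{i<L}\sigma_i\tilde P^{(i)} .
\]
We replace $\sigma_0\W$ by $0$ in the exponentially unlikely event that its $\ell_1$ norm exceeds $1/2$. The total weight in each sum is at most $\sigma_L\kappa^2R=O(\kappa)$. Hence $p'\in\cK_{j+1}$ and $\norm{q'}_{\max}\le1$. Property~2 is immediate. Property~3 follows from $L$ applications of \eqref{eq:double}, because $\sigma_L\ge b^{-a/2}$.

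For property~1, first replace all $bRL=o(b^2)$ copies of $p$ inside $p'$ by copies of $q$. This costs at most $b^{-C-1}$ and turns each $y$ into $\mu\circ\chi$.

Next replace the vectors $\chi$ by uniform signs, for the layers $i=0,1,\dots$ in order. When layer $i$ is reached, \eqref{eq:double} shows that $\sigma_0\W$ plus the earlier layers is within $Lb^{-C-1}$ in TV of $\sigma_i\W$ plus an independent, efficiently samplable vector. We have $\kappa^2\le1/\log b$. So by (H2) and Fact~\ref{fact:bits}(ii), given $\mu$, each row of $\W+\kappa^2\mu\circ\chi$ is $b^{-\omega(1)}$-indistinguishable from the same row with uniform signs. We replace the polynomially many rows in layer $i$ one at a time. Over all layers the cost is $O(L^2b^{-C-1})=o(b^{-C})$.
\end{proof}

\subsection{Putting things together}
\begin{proof}[Proof of Theorem~\ref{thm:max}]
We may assume $\gamma<\beta$. Let $b=\lfloor(mn^{-\gamma/2})^{2/d^2}\rfloor$ and $N=|E|^d=b^{d^2}$. Then $\sqrt N=\Theta(mn^{-\gamma/2})$ and
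\[
d\,b^{2d-1}\le d\,n^{4\beta/d}\le n .
\]
Use the features of Lemma~\ref{lem:encode} and set the remaining features to zero.

The set $\cV=\cC_d/\sqrt N$ is homogeneous, and $\cK=\cK_d/\sqrt N$. Mixing the distributions of Lemma~\ref{lem:encode} realizes each $A\in m\cK$ by a weighted dataset of size $m$. Its unnormalized parities are $\sqrt N A_f$ on the sets $S_f$, and zero on the other nonempty sets of at most $k$ of these features. Its table is therefore efficiently computable from $A$. As before, $A+v$ and $A+v'$ come from adjacent datasets.

Each parity of order $k$ is a combination of marginals whose coefficients have absolute sum at most $3^k$. So a table algorithm with $\E\norm{\hat T-T}_{\max}^2\le\alpha^2$ on all datasets yields an algorithm, private on $m\cK$, with error at most $9^k\alpha^2$.

Take $p$ from Lemma~\ref{lem:induct} with $j=d$, $C=1$, and $a$ so small that $b^a\le n^{\gamma/4}$. The vector $A=(m-1)p/\sqrt N$ lies in $(m-1)\cK$. It is pseudo-smooth, because $(m-1)b^{-a}/\sqrt N=\Omega(n^{\gamma/4})$. Lemma~\ref{lem:error} gives $\alpha=\Omega(\sqrt N)=\Omega(mn^{-\gamma/2})$.
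\end{proof}

\section{Background}\label{sec:background}
\subsection{Hardness conjectures}
All three conjectures are taken against algorithms with advice.

\begin{conjecture}[Tensor PCA; see \cite{RM14,HKP17,BB20}]
Let $k\ge3$ and $\gamma>0$ be constants, and let $\lambda\le r^{k/4-\gamma}$. For uniform $x\in\{\pm1\}^r$, it is hard to test $\W\in(\R^r)^{\otimes k}$ against $\W+\lambda(x/\sqrt r)^{\otimes k}$.
\end{conjecture}

\begin{conjecture}[Planted clique; see \cite{LZ20,BB20}]
Let $k\ge2$ and $\gamma>0$ be constants, and let $t\le r^{1/2-\gamma}$. It is hard to test a uniformly random $k$-uniform hypergraph on $r$ vertices against one with a clique planted on $t$ uniformly random vertices.
\end{conjecture}

\begin{conjecture}[Noisy XOR, or sparse LPN; see \cite{Ale03,ADINZ17}]\label{conj:xor}
Let $\ell\ge3$ and $\gamma>0$ be constants. Let $H$ have at most $b^{\ell/2-\gamma}$ independent uniform rows of weight $\ell$ in $\F_2^b$. There is $S(b)=b^{\omega(1)}$ such that the following holds with probability at least $1/2$ over $H$. For uniform $s$, no circuit of size $S(b)$ distinguishes $Hs$, with bits flipped independently with probability $1/4$, from a uniform string with advantage $1/S(b)$.
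\end{conjecture}

\subsection{Toolkit}
\begin{fact}[Gaussian noise operator]\label{fact:ou}
For $|\rho|\le1$ let $U_\rho F(y)=\E\,F(\rho y+\sqrt{1-\rho^2}\,\W)$. This operator multiplies the Hermite component of degree $j$ by $\rho^j$. By reverse hypercontractivity \cite{Bor82}, if $S,S'$ both have Gaussian measure at least $q$, then $\E[\mathbf 1_S\cdot U_{1/2}\mathbf 1_{S'}]\ge q^4$.
\end{fact}

\begin{fact}\label{fact:smooth}
If random vectors $X,X'$ have the same moments up to a constant order $D$, then, in every dimension,
\[
\mathrm{TV}(\W+X,\W+X')=O\big(\E\norm X_2^{D+1}+\E\norm{X'}_2^{D+1}\big).
\]
\end{fact}
\begin{proof}
Let $F$ take values in $[0,1]$. The derivative of order $D+1$ of $y\mapsto\E F(\W+y)$ in a unit direction is bounded by the $L^1$ norm of the corresponding derivative of the one-dimensional Gaussian density. Apply Taylor's theorem at $y=0$.
\end{proof}

\begin{fact}[From bits to Gaussians \cite{MW15,BBH18}]\label{fact:bits}
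Given $0\le\mu\le1/\log r$, there are efficient randomized maps that do the following, with error $r^{-\omega(1)}$ in TV.
\begin{itemize}
\item[(i)] Send the bit $1$ to $\mathcal N(\mu,1)$, and a uniform bit to $\mathcal N(0,1)$.
\item[(ii)] For both $\chi=\pm1$, send $\chi$, flipped with probability $1/4$, to $\mathcal N(\mu\chi,1)$.
\end{itemize}
\end{fact}
\begin{proof}
Let $\phi_\mu$ be the density of $\mathcal N(\mu,1)$. For (i), send $1$ to $\phi_\mu$ and $0$ to $2\phi_0-\phi_\mu$. For (ii), send $z$ to $(3\phi_{z\mu}-\phi_{-z\mu})/2$. The negative parts of these functions have mass $e^{-\Omega(\log^2r)}$. Discard them and use rejection sampling.
\end{proof}

\begin{fact}[Inclusion matrices \cite{Wil82}]\label{fact:incl}
Let $k\le t\le r-k$, and let $M$ be the inclusion matrix of $k$-subsets against $t$-subsets of $[r]$. The eigenvalues of $MM^{\mathsf T}$ are $\binom{t-j}{k-j}\binom{r-k-j}{t-k}$ for $j=0,\dots,k$.
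\end{fact}

\end{document}
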